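# Accuracy versus conditioning for totally positive bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u_1,\dots,u_n$ be a totally positive system on $[-1,1]$, scaled so that $\sup\sum_j u_j=1$. Two limits are proved for its worst-case error on analytic functions bounded by 1 in a fixed Bernstein ellipse. First, if some collocation matrix satisfies $\|A^{-1}\|_\infty\le K$, with $4\le K\le 2^n$, the error is at least $\exp(-C\log K\,\log(2n/\log K))$. Piecewise Bernstein bases attain this bound up to the constants. Second, if a rule for choosing the coefficients, linear or not, has an error that decreases geometrically with $n$, then it amplifies some data by a factor exponential in $n$. Both results come from a sharp inequality between opposite corner minors, obtained by Neville elimination.

## 1. Introduction

Totally positive bases, of which the Bernstein basis is the standard example, are used in Computer Aided Geometric Design because a curve written in such a basis imitates its control polygon [4]. Marco and Martínez [14] derived from Neville elimination an $O(n^2)$ algorithm for Bernstein–Vandermonde systems, which is accurate for alternating data however large the condition number is. They also tabulated this number for equally spaced nodes. It grows from $2.1\cdot10^{4}$ in degree 10 to $1.3\cdot10^{17}$ in degree 40.

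No solver can hide this growth when the data are inexact. If the basis sums to one and the constant data 1 are perturbed alternately by $\pm\delta$, some coefficient changes by $\delta\kappa_\infty(A)$. One may therefore ask whether another totally positive basis would do better. Hat functions are perfectly conditioned, but they approximate poorly. The purpose of this paper is to find how much accuracy is compatible with a given conditioning when the space, the basis and the nodes are all free.

A system $u_1,\dots,u_n$ of bounded functions on $[-1,1]$ is *totally positive* if every matrix $(u_j(y_i))$ with $y_1<y_2<\cdots$ has only nonnegative minors. We always multiply the functions by a common constant so that
$$\sup_x\sum_{j=1}^n u_j(x)=1. \tag{1.1}$$
For a nonsingular collocation matrix $A=(u_j(x_i))$ we put $\kappa=\|A^{-1}\|_\infty\ge1$. When the functions sum to one, this is the usual $\kappa_\infty(A)$. We do not assume that they sum to one, that they are continuous, or that their span $V$ contains any nonzero polynomial.

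Fix $\rho>1$, and let $E_\rho$ be the open ellipse with foci $\pm1$ whose semiaxes add up to $\rho$. Let $\mathcal F_\rho$ be the set of real functions on $[-1,1]$ that extend analytically to $E_\rho$ with modulus at most 1. We write $\|\cdot\|$ for the supremum norm on $[-1,1]$, and put
$$e_\rho(V)=\sup_{f\in\mathcal F_\rho}\operatorname{dist}(f,V).$$

Our first result (Theorem 4.3) concerns interpolation. For $4\le K\le2^n$, the best value of $e_\rho(V)$ among totally positive systems with at most $n$ functions and $\kappa\le K$ is, up to a constant factor,
$$\Big(\frac{\log K}{2n}\Big)^{\Theta(\log K)},$$
with constants depending only on $\rho$. Bounded condition numbers thus allow only algebraic convergence. A chain of Bernstein–Vandermonde systems is optimal up to the constants.

One might instead give up interpolation and find the coefficients by least squares, regularization or a nonlinear procedure. This does help (Example 6.2). Our second result (Theorem 5.1) limits the gain: in any sequence of totally positive systems, a rule that converges geometrically on $\mathcal F_\rho$ is exponentially unstable.

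Earlier results fix the space or the nodes. Delgado and Peña [5, 6] proved that the Bernstein basis, and more generally the normalized B-basis, is the best conditioned among the normalized totally positive bases of its own space. The worst conditioning of B-splines over all knot sequences is studied in [3, 13, 20]. Schaback's uncertainty relation [18] treats translates of a positive definite kernel, and its extension [19] concerns quantities independent of the basis.

The model for our statements is the impossibility theorem of Platte, Trefethen and Kuijlaars [17], extended in [1], and we borrow its reduction from analytic functions to polynomials. There the obstruction lies in the sample points and disappears for Chebyshev points. Here it lies in total positivity, and persists when the whole function is known.

Section 2 collects the facts we need. In Section 3 we prove the inequality for corner minors. It is applied to collocation matrices in Section 4 and to arbitrary rules in Section 5. Section 6 contains two examples and a question that remains open.

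## 2. Basic facts on total positivity and polynomials

A matrix is *totally positive* if its minors are nonnegative, and *strictly totally positive* if they are positive. The submatrix of $B$ with rows $\alpha$ and columns $\beta$ is written $B[\alpha|\beta]$. A totally positive matrix $B$ has the following properties [2, 16].

**(P1)** It is a limit of strictly totally positive matrices. It stays totally positive when consecutive columns are replaced by their sum.

**(P2)** The vector $Bz$ has no more sign changes than $z$, zeros being discarded.

**(P3)** If $B$ is square and $\alpha'$ is the complement of $\alpha$, then $\det B\le\det B[\alpha|\alpha]\det B[\alpha'|\alpha']$. If $B$ is nonsingular, then $(-1)^{i+j}(B^{-1})_{ij}\ge0$.

We also use that a nonnegative matrix with row sums at most 1 has no minor larger than 1.

The pivots and multipliers of the Neville elimination of a strictly totally positive matrix $B$ are
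$$p_{i,j}=\frac{\det B[i-j+1,\dots,i\,|\,1,\dots,j]}{\det B[i-j+1,\dots,i-1\,|\,1,\dots,j-1]}\quad(i\ge j),\qquad m_{i,j}=\frac{p_{i,j}}{p_{i-1,j}}\quad(i>j). \tag{2.1}$$
The matrix $B^T$ has the same diagonal pivots, and its multipliers are denoted by $\widetilde m_{i,j}$.

**Theorem 2.1** (Gasca and Peña [8]). *A strictly totally positive matrix of order $N$ factors as*
$$B=F_{N-1}\cdots F_1\,D\,G_1\cdots G_{N-1},\qquad D=\operatorname{diag}(p_{1,1},\dots,p_{N,N}). \tag{2.2}$$
*Here $F_i$ and $G_i$ have unit diagonal, and their only other nonzero entries are*
$$(F_i)_{i+j,\,i+j-1}=m_{i+j,j},\qquad (G_i)_{i+j-1,\,i+j}=\widetilde m_{i+j,j}\qquad(1\le j\le N-i).$$

Finally, let $p$ be a real polynomial of degree at most $r$, and let $W\subset[-1,1]$ be an interval with midpoint $w$ and length $\ell$. Write $\|p\|_W$ for the maximum of $|p|$ on $W$. The extremal property of the Chebyshev polynomial $T_r$ gives
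$$|p(x)|\le\Big(\frac{4|x-w|}{\ell}\Big)^r\|p\|_W\quad(|x-w|\ge\ell/2),\qquad \|p\|\le\Big(\frac8\ell\Big)^r\|p\|_W. \tag{2.3}$$
Bernstein's inequality for ellipses (see [17]) gives
$$\|p\|\le1\ \Longrightarrow\ \rho^{-r}p\in\mathcal F_\rho. \tag{2.4}$$

## 3. An inequality for opposite corner minors

Everything that follows rests on the next result. Its proof uses two familiar devices: reading a bidiagonal factorization in terms of paths [7], and making the factors stochastic [9].

**Theorem 3.1.** *Let*
$$B=\begin{pmatrix}*&Y\\X&*\end{pmatrix}$$
*be totally positive of order $k+d$, with row sums at most 1, where $Y$ is square of order $k\ge1$ and $X$ is square of order $d\ge1$. Then*
$$(\det X)^{1/(kd)}+(\det Y)^{1/(kd)}\le1. \tag{3.1}$$

**Proof.** By (P1) and a rescaling of the rows we may assume that $B$ is strictly totally positive. A *path* through (2.2) assigns an index, called its level, to the two ends of the product and to each place between consecutive factors. It selects one entry from each factor, and its *weight* is the product of these entries. We use two families of paths.

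- The *descending path* $b$, for $1\le b\le d$, starts at level $k+b$. It drops by one in each of $F_k,\dots,F_1$ and keeps its level in the other factors.
- The *ascending path* $a$, for $1\le a\le k$, starts at level $a$. It rises by one in each of $G_1,\dots,G_d$ and keeps its level in the other factors.

The descending path $b$ has weight $p_{b,b}\prod_{i=1}^k m_{i+b,b}=p_{k+b,b}$. By (2.1), the product of these $d$ weights is $\det X$. The same computation for $B^T$ shows that the product of the weights of the ascending paths is $\det Y$.

Write (2.2) as $B=H_1\cdots H_q$. Let $\Delta_i$ be the diagonal matrix of the row sums of $H_{i+1}\cdots H_q$, with $\Delta_q=I$. Replace each $H_i$ by $\Delta_{i-1}^{-1}H_i\Delta_i$ and put $\Delta_0$ in front of the product. This changes the weight of no path. The new factors have row sums 1, and the entries of $\Delta_0$ are at most 1.

For each pair $(a,b)$, the ascending path $a$ and the descending path $b$ select the two nonzero entries of one row of one factor. This is row $a$ of $F_{a-b}$ if $a>b$, and row $b$ of $G_{b-a+1}$ if $a\le b$. Different pairs give different choices of factor and row.

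Call the two entries $t_{ab}$ and $1-t_{ab}$, respectively. All other entries are at most 1, so
$$\det Y\le\prod_{a,b}t_{ab},\qquad\det X\le\prod_{a,b}(1-t_{ab}).$$
Each product has $kd$ factors, and (3.1) follows from the inequality between the arithmetic and geometric means. $\Box$

*Remark.* The inequality is sharp for all $k$ and $d$. Choose stochastic bidiagonal factors with every $t_{ab}$ equal to a given $t\in[0,1]$, and every other entry on the paths equal to 1. The Cauchy–Binet formula gives $\det Y\ge t^{kd}$ and $\det X\ge(1-t)^{kd}$, so equality holds in (3.1).

A large minor in one corner therefore forces the opposite corner to be nearly of low rank. We need this with no dependence on the size of that corner. To obtain it we combine a selection of rows by volume, as in [10], with sign vectors having few changes, as in [15].

**Corollary 3.2.** *Let $B$ be totally positive with row sums at most 1. It has finitely many columns, and its rows may be indexed by any totally ordered set. Let $X$ be a submatrix of order $d\ge1$ with $\det X\ge e^{-\lambda d}$. Let $Y$ be a submatrix whose rows precede those of $X$ and whose columns follow those of $X$.*

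*Then, for each $k\ge1$, there are at most $k-1$ homogeneous linear conditions on the vector $c$ under which*
$$\|Yc\|_\infty\le k^2\,(1-e^{-\lambda/k})^d\,\|c\|_\infty. \tag{3.2}$$
*The same holds with "precede" and "follow" interchanged.*

**Proof.** Put $\eta=(1-e^{-\lambda/k})^d$. For a finite set $S$ of rows of $Y$, let $Y_S$ be the matrix they form, and define
$$v(S)=\max_C|\det(Y_SC)|,\qquad v(\emptyset)=1.$$
The maximum is over matrices $C$ with $|S|$ columns and entries in $[-1,1]$.

We first bound $v(S)$ when $|S|=k$. As a function of one column of $C$, the determinant is the inner product of that column with a vector $Y_S^Tz$, where $z\in\mathbb R^k$. By (P2) this vector has at most $k-1$ sign changes. Hence the columns of an optimal $C$ can be replaced, one at a time and without losing optimality, by vectors of $\pm1$ with at most $k-1$ sign changes.

The rows of $C$ are then constant on each of at most $k^2$ consecutive blocks. Delete the columns of $B$ that meet neither $X$ nor $Y$, and add up the columns of each block. By (P1) and Theorem 3.1, every minor of order $k$ of the matrix obtained from $Y_S$ is at most $\eta^k$. The Cauchy–Binet formula gives
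$$v(S)\le\binom{k^2}{k}k!\,\eta^k\le(k^2\eta)^k.$$

Now start from $S=\emptyset$, and add a row $y$ as long as there is one with $v(S\cup\{y\})>k^2\eta\,v(S)$. By the last bound the process stops with $|S|\le k-1$, and $v(S)>0$. The required conditions are $Y_Sc=0$.

Indeed, suppose they hold and $\|c\|_\infty\le1$. Appending $c$ to an optimal matrix for $S$ gives, for every row $y\notin S$,
$$|(Yc)_y|\,v(S)\le v(S\cup\{y\})\le k^2\eta\,v(S).$$
This proves (3.2). The last assertion follows by reversing the order of both the rows and the columns. $\Box$

## 4. The conditioning of collocation matrices

Let $u_1,\dots,u_n$ be totally positive and satisfy (1.1). Let $A$ be a nonsingular collocation matrix, with nodes $x_1<\dots<x_n$. The Lagrange functions
$$L_i=\sum_j(A^{-1})_{ji}\,u_j$$
satisfy $\sum_i|L_i(y)|\le\kappa$ for all $y$. We first show that distant data influence the interpolant essentially through a few linear functionals.

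**Proposition 4.1.** *Suppose that $\kappa\le e^\lambda$. Let $1\le s\le n$, let $d,k\ge1$, and let $I$ be a set of indices larger than $s+d$. There are at most $k-1$ homogeneous linear conditions on $(b_i)_{i\in I}$ under which*
$$\Big|\sum_{i\in I}b_iL_i(y)\Big|\le e^\lambda k^2(1-e^{-\lambda/k})^d\max_{i\in I}|b_i|\qquad\text{for all }y\le x_s.$$
*The same holds for indices smaller than $s-d$ and all $y\ge x_s$.*

**Proof.** By symmetry it suffices to prove the first statement, with $I$ nonempty. The sum vanishes at $x_1,\dots,x_s$, so we consider only points $y<x_s$ that are not nodes.

Let $B$ have columns $i=s+1,\dots,n$. Its rows are the vectors $(|L_i(y)|)_i$, in decreasing order of $y$, followed by the vectors $(|(A^{-1})_{ji}|)_i$ for $j=1,\dots,n$. We claim that $B$ is totally positive.

Take finitely many of the points $y$. Let $U$ be the collocation matrix at these points and at all the nodes, in increasing order. Place above $U$ the rows $(-1)^{j-1}e_j^T$ for $j=n,\dots,1$, where $e_j$ is the $j$th unit vector. By Laplace expansion, each minor of order $n$ of the resulting matrix is a minor of $U$ or equals 1.

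Multiply this matrix on the right by $A^{-1}$ and call the product $Z$. Since $\det A>0$, the minors of order $n$ of $Z$ are nonnegative. The row of $Z$ belonging to the node $x_i$ is $e_i^T$.

Let $\alpha$ be a set of $t$ rows of $Z$ that do not belong to nodes, and let $\beta\subset\{s+1,\dots,n\}$ have $t$ elements. For $a\in\alpha$, let $\nu(a)$ be the number of node rows above $a$. All those nodes have indices at most $s$. Complete $\alpha$ with the rows of the nodes $x_i$, $i\notin\beta$, and expand the resulting minor along $\alpha$. This gives
$$(-1)^{t(t+1)/2+\sum_{a\in\alpha}\nu(a)+\sum_{i\in\beta}i}\,\det Z[\alpha|\beta]\ge0.$$
Thus each such minor of the matrix $\big((-1)^{1+\nu(a)+i}Z_{ai}\big)$ is zero or has sign $(-1)^{t(t-1)/2}$. Reversing the rows makes all of them nonnegative. The case $t=1$ shows that the entries are $|Z_{ai}|$, and the claim follows.

Now put $\gamma=\{s+1,\dots,s+d\}$, and let $X$ be the submatrix $|A^{-1}|[\gamma|\gamma]$ of $B$. By Jacobi's identity for the minors of an inverse and (P3),
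$$\det X=\frac{\det A[\gamma'|\gamma']}{\det A}\ge\frac1{\det A[\gamma|\gamma]}\ge1.$$
So Corollary 3.2 applies to $e^{-\lambda}B$, with the rows $y$ and the columns $I$ forming $Y$. The matrix $(L_i(y))$ differs from $(|L_i(y)|)$ only by signs of rows and columns, which completes the proof. $\Box$

We next construct a polynomial whose interpolant misses it. It will be of size 1 where the nodes are sparsest, and its growth away from there will be offset by Proposition 4.1.

**Theorem 4.2.** *There is an absolute integer $Q\ge2$ with the following property. Let $\lambda\ge1$ be an integer with $\kappa\le e^\lambda$, and put $h=Q\lambda$. Then some polynomial $p$ of degree at most $7h$, with $\|p\|=1$, satisfies*
$$\operatorname{dist}(p,V)\ge\frac{e^{-\lambda}}4\Big(\frac{h}{4(n+h)}\Big)^{7h}. \tag{4.1}$$

**Proof.** For $t=0,1,2,\dots$ put
$$q_t=2^{2^t-1},\qquad\beta_t=2^{31\cdot2^t}\big(1-e^{-2^t/Q}\big)^{q_t}.$$
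For $Q\ge2$ we have $\beta_t\le2^{31\cdot2^t}\exp\big(-\tfrac12(2/\sqrt e)^{2^t}\big)$, and this bound is summable. Each $\beta_t$ tends to 0 as $Q\to\infty$. By dominated convergence we can fix $Q$ so that $\sum_t\beta_t\le1/4$.

Extend the nodes by $x_i=-1$ for $i\le0$ and $x_i=1$ for $i>n$. Choose $s$ so that $W=[x_s,x_{s+h}]$ has the greatest possible length $\ell$. Since $\lceil(n+1)/h\rceil$ intervals of this form cover $[-1,1]$,
$$\ell\ge\frac{2h}{n+h}. \tag{4.2}$$

Divide $\{1,\dots,n\}$ into the near indices $s-h\le i\le s+2h$ and the groups
$$I_t^+=\{i: q_th<i-s-h\le q_{t+1}h\},\qquad I_t^-=\{i:q_th<s-i\le q_{t+1}h\}.$$
We require a polynomial $p$ to vanish at the near nodes. For each nonempty group $I_t^\pm$ we also impose on the values $b_i=p(x_i)$ the conditions of Proposition 4.1. The proposition is applied at the corresponding end of $W$, with $d=q_th$ and $k=k_t=\lceil h/2^t\rceil$.

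The number of conditions is at most
$$3h+1+2\sum_{t\ge0}(k_t-1)<7h+1.$$
So a nonzero polynomial of degree at most $7h$ satisfies all of them. We scale it so that $\|p\|_W=1$.

By the choice of $W$, the nodes of $I_t^\pm$ lie within distance $q_{t+1}\ell$ of $W$. At these nodes (2.3) gives
$$|p(x_i)|\le(4q_{t+1}+2)^{7h}\le2^{28\cdot2^th}.$$
Moreover $e^\lambda k_t^2\le e^{h/2}h^2\le8^h$ and $\lambda/k_t\le2^t/Q$. Hence, for $y\in W$,
$$\Big|\sum_{i\in I_t^\pm}p(x_i)L_i(y)\Big|\le\beta_t^{\,h}\le\beta_t.$$

The interpolant $\Pi p=\sum_ip(x_i)L_i$ is therefore at most $1/2$ in modulus on $W$. Since $\Pi$ is a projection onto $V$ of norm at most $\kappa$,
$$\tfrac12\le\|p-\Pi p\|\le(1+\kappa)\operatorname{dist}(p,V)\le2e^\lambda\operatorname{dist}(p,V).$$
Finally, (2.3) and (4.2) give $\|p\|\le(4(n+h)/h)^{7h}$. Dividing $p$ by $\|p\|$ yields (4.1). $\Box$

Let $\mathcal E_\rho(n,K)$ be the infimum of $e_\rho(V)$ over all totally positive systems that satisfy (1.1), have at most $n$ functions, and have a collocation matrix with $\kappa\le K$.

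**Theorem 4.3.** *For each $\rho>1$ there are $c,C>0$ such that, whenever $4\le K\le2^n$,*
$$\Big(\frac{\log K}{2n}\Big)^{C\log K}\le\ \mathcal E_\rho(n,K)\ \le\ C\Big(\frac{\log K}{2n}\Big)^{c\log K}.$$

**Proof.** For the lower bound, apply Theorem 4.2 with $\lambda=\lceil\log K\rceil$. The right side of (4.1) only increases if the system has fewer than $n$ functions. By (2.4),
$$\log\frac1{e_\rho(V)}\le\log4+\lambda+7Q\lambda\log\Big(4\rho\Big(1+\frac n{Q\lambda}\Big)\Big).$$
This is at most $C\log K\,\log(2n/\log K)$, because $\log K>1$ and $2n/\log K>e$.

For the upper bound, put $r=\lfloor\log_4K\rfloor$ and $q=\lfloor(n-1)/r\rfloor$. Then $1\le r\le n/2$ and $q\ge\max(1,n/(4r))$. Let $V$ be the space of continuous piecewise polynomials of degree at most $r$ on $q$ equal subintervals. It has dimension $qr+1\le n$. Its B-spline basis is totally positive [11], sums to one, and reduces to the Bernstein basis on each subinterval. As nodes we take the $r+1$ Chebyshev extreme points of each subinterval.

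On each subinterval the coefficients solve a Bernstein–Vandermonde system. By (P3), the $\infty$-norm of its inverse is the largest modulus of a Bernstein coefficient of the interpolant of alternating data. Up to sign, that interpolant is
$$T_r(2t-1)=\sum_{j=0}^r(-1)^{r-j}\binom{2r}{2j}t^j(1-t)^{r-j}.$$
Therefore $\kappa\le4^r\le K$.

Let $\delta$ be the distance from $[-1,1]$ to the boundary of $E_\rho$. The ellipse $E_R$ lies within distance $R-1$ of $[-1,1]$. So for $R=1+\delta q$, its image on each subinterval lies in $E_\rho$. The error bound for Chebyshev interpolation [21, Theorem 8.2] gives
$$e_\rho(V)\le\frac{4R^{-r}}{R-1}\le\frac4\delta(1+\delta q)^{-r}.$$
Here $r$ is at least a constant times $\log K$, and $\log(1+\delta q)$ is at least a constant times $\log(2n/\log K)$. $\Box$

**Corollary 4.4.** *For each $n$, let $V_n$ be spanned by a totally positive system of $n$ functions satisfying (1.1), and let $\kappa_n$ correspond to any of its nonsingular collocation matrices. Let $a>0$. The following hold for all large $n$, with some $c>0$.*

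*(a) If $e_\rho(V_n)=O(e^{-an})$, then $\log\kappa_n\ge cn$.*

*(b) If $e_\rho(V_n)=O(e^{-an^\tau})$ with $0<\tau<1$, then $\log\kappa_n\ge cn^\tau/\log n$.*

*(c) If $r$ is a positive integer and $\operatorname{dist}(p,V_n)=o(n^{-r})$ for each polynomial $p$ of degree at most $r$, then $\log\kappa_n\ge r/(7Q)-1$.*

**Proof.** For (a) and (b) put $K=\max(4,\kappa_n)$. If $K>2^n$ there is nothing to prove. Otherwise Theorem 4.3 bounds $\log K\,\log(2n/\log K)$ from below by a constant times $n$ or $n^\tau$, respectively. This gives both assertions.

For (c) put $\lambda=\lfloor r/(7Q)\rfloor$, which we may assume positive. By finite dimensionality the hypothesis holds uniformly for $\|p\|=1$. If $\kappa_n\le e^\lambda$ for infinitely many $n$, this contradicts (4.1). $\Box$

## 5. Arbitrary rules for the coefficients

A system may be badly conditioned only in directions that are never needed for smooth functions. We therefore drop all assumptions on collocation matrices, and even allow the $u_j$ to be linearly dependent.

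A *rule* is any map $c:\mathcal F_\rho\to\mathbb R^n$. It has *error* $\varepsilon$ and *amplification* $K$ if
$$\Big\|f-\sum_jc_j(f)u_j\Big\|\le\varepsilon,\qquad\|c(f)\|_\infty\le K\|f\|\qquad\text{for all }f\in\mathcal F_\rho. \tag{5.1}$$
This covers sensitivity to perturbations too. If a rule has error $\varepsilon$ and Lipschitz constant $K$ in these norms, then $c(f)-c(0)$ has error $2\varepsilon$ and amplification $K$.

**Theorem 5.1.** *Let $u_1,\dots,u_n$ be totally positive and satisfy (1.1), and suppose that some rule satisfies (5.1). For every integer $b\ge2$ with $2b^2\le n$, at least one of the following holds:*
$$\varepsilon\ge(12\rho b)^{-8n/b},\qquad K\ge\frac1n\exp\big(n\,(12b)^{-6b}\big).$$

**Proof.** Suppose that the first inequality fails. Put
$$d=\lceil n/b^2\rceil\ge2,\qquad M=3bd,\qquad R=(12b)^{4bd},\qquad\delta=\rho^M\varepsilon.$$
Since $bd\le3n/(2b)$ and $4M\le(12b)^{bd}$, we have
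$$\delta<\frac1{4MR}. \tag{5.2}$$
By (2.4) we may define $c^{(i)}=\rho^Mc(\rho^{-M}T_i)$ for $0\le i<M$. These vectors satisfy
$$\|c^{(i)}\|_\infty\le K,\qquad\Big\|T_i-\sum_jc_j^{(i)}u_j\Big\|\le\delta.$$
For $p=\sum_{i<M}a_iT_i$, set $\gamma(p)=\sum_ia_ic^{(i)}$. The map $\gamma$ is linear. Since $|a_i|\le2\|p\|$,
$$\|\gamma(p)\|_\infty\le2MK\|p\|,\qquad\Big\|p-\sum_j\gamma_j(p)u_j\Big\|\le2M\delta\|p\|. \tag{5.3}$$

We first find a large minor. Let $z_1<\dots<z_M$ be the zeros of $T_M$, let $H=(u_j(z_a))$, and let $C$ have columns $c^{(i)}$. The matrix $(T_i(z_a))$ has orthogonal columns of length at least $\sqrt{M/2}\ge2$. It differs from $HC$ by at most $M\delta\le1/4$ in spectral norm. Hence $|\det HC|\ge1$.

By the Cauchy–Binet formula there are $j_1<\dots<j_M$ such that $P=(u_{j_l}(z_a))_{a,l}$ has
$$\det P\ge(nK)^{-M}=e^{-\lambda d},\qquad\lambda=3b\log(nK).$$
By (P3), every principal minor of $P$ is also at least $e^{-\lambda d}$.

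Split $\{1,\dots,M\}$ into $b$ consecutive blocks of length $3d$. For one of them, say $\{s+1,\dots,s+3d\}$, the set
$$J=\{j:\ j_{s+1}\le j\le j_{s+3d}\}$$
has at most $n/b\le bd$ elements. Put $W=[z_{s+d+1},z_{s+2d}]$. Its length satisfies
$$\ell\ge1-\cos\frac{(d-1)\pi}M\ge\frac{2(d-1)^2}{M^2}\ge\frac1{18b^2}.$$

We apply Corollary 3.2, with $k=d$, to the matrix $(u_j(y))$ with rows $y\in[-1,1]$. For $X$ we take the principal submatrix of $P$ on the last third of the block. For $Y$ we take the rows $y\in W$ and the columns to the right of $J$. We apply it again, with the first third of the block and the columns to the left of $J$.

Since $1-e^{-\lambda/d}\le\lambda/d$, we obtain at most $2(d-1)$ linear conditions on $\gamma\in\mathbb R^n$ under which
$$\Big\|\sum_{j\notin J}\gamma_ju_j\Big\|_W\le2d^2(\lambda/d)^d\|\gamma\|_\infty. \tag{5.4}$$
Add the conditions $\gamma_j=0$ for $j\in J$. The total number is less than $2bd$, and $2bd<M$. So there is a polynomial $p$ of degree at most $2bd$, with $\|p\|_W=1$, such that $\gamma(p)$ satisfies all of them. By (2.3), $\|p\|\le(144b^2)^{2bd}=R$.

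Now (5.2)–(5.4) give
$$1=\|p\|_W\le2MR\big(\delta+2Kd^2(\lambda/d)^d\big)<\tfrac12+4MRKd^2(\lambda/d)^d.$$
It follows that
$$\frac\lambda d>(12b)^{-4b}\,(24bd^3K)^{-1/d}.$$

If $K>e^d$, the second inequality of the theorem holds because $d\ge n/b^2$. Otherwise, using $d^{3/d}\le3$, we have $(24bd^3K)^{1/d}\le3e\sqrt{24b}\le36b$. Then
$$\log(nK)=\frac\lambda{3b}>\frac{d\,(12b)^{-4b}}{108b^2}\ge n\,(12b)^{-4b-4}\ge n\,(12b)^{-6b}.\qquad\Box$$

**Corollary 5.2.** *For each $n$, take a totally positive system of $n$ functions satisfying (1.1), and a rule with error $\varepsilon_n$ and amplification $K_n$. The following hold for all large $n$.*

*(a) If $\varepsilon_n=O(e^{-an})$ with $a>0$, then $K_n\ge e^{cn}$, where $c>0$ depends only on $a$ and $\rho$.*

*(b) If $K_n\le e^{\sqrt n}$, then $\varepsilon_n\ge\exp\big(-Cn(\log\log n)^2/\log n\big)$, where $C$ depends only on $\rho$.*

**Proof.** For (a), fix $b$ with $8\log(12\rho b)/b<a$. The first alternative of Theorem 5.1 then fails for large $n$.

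For (b), take $b=\lfloor\log n/(20\log\log n)\rfloor$. Then $(12b)^{6b}\le n^{0.3}$ for large $n$, so the second alternative fails. $\Box$

Part (a) is sharp up to the value of $c$. Interpolation in the Bernstein basis at Chebyshev points converges geometrically, and we saw in Section 4 that its amplification is at most $4^n$.

## 6. Examples and final remarks

Both examples have the following form. Write $x=-\cos\theta$ with $0\le\theta\le\pi$, put $\theta_j=(2j-1)\pi/(2n)$, and for given weights $\omega_k$ define
$$u_j=\frac1n\Big(1+2\sum_{k\ge1}\omega_k\cos k\theta\,\cos k\theta_j\Big),\qquad j=1,\dots,n.$$

**Example 6.1.** Total positivity cannot be weakened to nonnegativity. Take $\omega_k=\max(0,1-k/n)$. Each $u_j$ is a positive multiple of a sum of two Fejér kernels, and $\sum_ju_j=1$.

The collocation matrix at the points $\theta_i$ is symmetric, with eigenvalues $1-k/n$ for $0\le k<n$. Hence $\kappa\le n^{3/2}$. Yet $V$ is the space of polynomials of degree less than $n$, so $e_\rho(V)$ decreases geometrically.

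**Example 6.2.** A stable rule can converge much faster than well-conditioned interpolation. Take $m=\lfloor n^{2/3}\rfloor$ and $\omega_k=e^{-k^2/m^2}$ for $k\ge0$. The $u_j$ are sections of the heat kernel on $[0,\pi]$ with reflecting ends, which is totally positive [12]. For $0\le k\le m$, discrete orthogonality gives
$$\Big\|\sum_j\cos(k\theta_j)\,u_j-\omega_k\cos k\theta\Big\|\le2\sum_{l\ge n}\omega_l=O\big(n^{1/3}e^{-n^{2/3}}\big).$$
In particular, (1.1) holds after scaling by a factor $1+o(1)$.

For $f=\sum_ka_k\cos k\theta$ in $\mathcal F_\rho$ we have $|a_k|\le2\min(\|f\|,\rho^{-k})$. The rule
$$c_j(f)=\sum_{k=0}^m\frac{a_k}{\omega_k}\cos k\theta_j$$
therefore has amplification $O(n^{2/3})$ and error $O(e^{-cn^{2/3}})$ for some $c>0$. By Corollary 4.4(b), every nonsingular collocation matrix of this system has $\log\kappa\ge c'n^{2/3}/\log n$ for large $n$, with $c'>0$. Thus the bounds of Section 4 do not extend to arbitrary rules, which is why Section 5 needs its own argument.

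For interpolation, Theorem 4.3 determines the trade-off up to constants. We have made no attempt to optimize them. The value of $Q$ given by our proof is enormous, so the results describe orders of growth and give no useful numerical bounds in small dimensions.

For arbitrary rules with polynomially bounded amplification, we have not determined the best rate. Example 6.2 achieves $\exp(-cn^{2/3})$, while Corollary 5.2 excludes anything faster than $\exp(-Cn(\log\log n)^2/\log n)$. Closing this gap remains an open problem.
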